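# A short proof of the completeness and convergence of LSS-LRTA\*

Claude

*Autonomous unpublished manuscript*

**Abstract** Agents that use real-time heuristic search alternate between small searches and action executions. Koenig and Sun proved two guarantees for their method LSS-LRTA\* on finite state spaces with consistent initial h-values and positive action costs that never decrease. If the goal distances of the visited states stay bounded (and replanning does not postpone moving forever), then the agent reaches the goal state within an explicit number of action executions. If the cost increases are also bounded away from zero, then all but a bounded number of repeated trials follow a shortest trajectory. In this article, we give a shorter proof of both guarantees at full strength. One lemma, proved by adding inequalities along a path, replaces the three supporting results of the original analysis. One equation for the trajectory length then yields both guarantees. In particular, it shows that the last increase of the h-value of the agent's current state during a trial makes that h-value exact.

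**Keywords** Real-time search · LSS-LRTA\* · Completeness · Convergence

## 1 Introduction

Picture a game character that is sent across a map that it has never seen. It has time to plan only a few moves ahead, and it may discover along the way that some moves cost more than it assumed. It therefore revises its estimates of the goal distances (= h-values) as it travels. One wants to know that it arrives (= completeness) and that it learns a shortest route if it makes the trip repeatedly (= convergence).

Koenig and Sun [8] established both properties for LSS-LRTA\*, a version of Learning Real-Time A\* (= LRTA\*) [9]. They consider finite state spaces, consistent initial h-values and positive action costs that never decrease. Their Theorem 3 bounds the number of action executions when the goal distances of the visited states stay bounded. Their Theorem 4 gives convergence when, in addition, the cost increases are bounded away from zero. Both rest on three supporting results about the h-values, and each then has an argument of its own.

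We prove both theorems and all three supporting results. We first describe a search by the paths that leave its local search space, which gives the supporting results in one lemma. We then follow a single number, the h-value of the state that the agent is in. Adding up its increases gives completeness, and looking at its last increase gives convergence. The only result that we use without proof is the correctness of Dijkstra's algorithm, which the original analysis uses as well.

## 2 Earlier analyses

There are two kinds of earlier results that are close to ours. The first concerns single searches, and the second concerns trajectories.

### 2.1 Analyzing single searches

Koenig and Sun [8] show that the h-values never decrease, remain consistent and drop by exactly the action cost along each executed action. Real-Time Adaptive A\* [7] obtains the last property directly from its update rule, which subtracts the g-value of a state from the smallest f-value in the *OPEN* list. Hernández and Baier [4, Propositions 1 and 2] write the update of LSS-LRTA\* as a minimum over paths and show that the two update rules agree on the path of the agent. This is the shortest earlier route to the last property that we know of. Our Eq. 2 is their formula, and our Lemma 1 reproves the agreement without appealing to the optimality of the paths found by A\*.

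### 2.2 Analyzing trajectories

Paying for action executions with increases of h-values is a standard technique [5,6,8,10]. Our Eq. 4 and our proof of Theorem 1 are a form of it, and we do not claim them as new. Thomas and Ruml [11,12] prove completeness for general frameworks of real-time search methods.

Convergence has been proved in two ways. One first shows that learning stops and then studies the trials that follow. This has been done for related search methods with constant action costs [1] or undirected state spaces [4]. The other counts the states whose h-values become exact while the goal distances stay fixed [8]. We take the idea of counting exact h-values from [8]. We have not seen elsewhere how the equation for the trajectory length can be used to produce such an h-value directly, even while the goal distances change.

## 3 LSS-LRTA\*

### 3.1 Formalization of LSS-LRTA\*

A search task has a finite set $S$ of states, including $s_{\text{start}}$ and $s_{\text{goal}}$. Each state $s$ has a finite set $A(s)$ of actions. Action $a\in A(s)$ leads to state $succ(s,a)$ and has cost $c(s,a)\in(0,\infty]$. Costs can increase over time but never decrease. Actions need not be reversible.

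Paths use only actions of finite cost, and $c(Q)$ denotes the current cost of path $Q$. The goal distance $gd(s)$ is the smallest current cost of a path from $s$ to $s_{\text{goal}}$. Minima over empty sets are infinite. The length of a trajectory is the sum of the costs that its actions had when they were executed.

The initial h-values are consistent, meaning that $h(s_{\text{goal}})=0$ and

$$h(s)\le c(s,a)+h(succ(s,a))\qquad\text{for all } s\ne s_{\text{goal}},\ a\in A(s). \tag{1}$$

Adding these inequalities along a shortest path shows that consistent h-values satisfy $h(s)\le gd(s)$.

LSS-LRTA\* [8, Fig. 5] repeats the following steps while the current state $x$ of the agent is not the goal state. Steps 1 and 2 together form a *search*.

1. **Run A\*** [3]. Initially, $OPEN=\{x\}$, $g(x)=0$ and all other g-values are infinite. Write $f=g+h$. While fewer than $lookahead\ge1$ states have been expanded and $g(s_{\text{goal}})$ exceeds the smallest f-value in $OPEN$, remove a state $s$ with that f-value from $OPEN$ and expand it. That is, for each $a\in A(s)$ whose successor $t$ satisfies $g(t)>g(s)+c(s,a)$, lower $g(t)$ to this sum, record the action as the tree pointer of $t$ and put $t$ into $OPEN$.

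   If $OPEN$ ends up empty, stop unsuccessfully. Otherwise, let $z$ be a state in $OPEN$ with the smallest f-value (the goal state if possible), and let $P$ be the path from $x$ to $z$ given by the tree pointers. The expanded states form the local search space $L$.

2. **Update the h-values.** Call a path an *exit* if its last state is its only state outside of $L$. Replace the h-values by
$$h'(s)=\min\{\,c(Q)+h(t) : Q \text{ is an exit from } s \text{ with last state } t\,\}. \tag{2}$$
   A state outside of $L$ has only the empty exit and thus keeps its h-value.

3. **Move** along $P$ until the agent is in $z$ or a cost on $P$ increases.

The pseudo code in [8] performs Step 2 with Dijkstra's algorithm [2]. Run backward from a set of labeled states, this algorithm computes for every other state the minimum of path cost plus label over all paths to the set. Here the set is $OPEN$, the labels are the h-values and only actions that start in $L$ are used, which gives Eq. 2.

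Progress is measured in action executions. As is implicit in [8], we assume that cost increases do not interrupt the agent before its first action after infinitely many consecutive searches, since it would otherwise never move again. This holds automatically if the agent observes costs only when it arrives in a state. We use the assumption only to conclude that the agent arrives.

### 3.2 Illustration of LSS-LRTA\*

We call an increase of the h-value of the agent's current state a *lift*. Increases in other states are not lifts.

Table 1 shows LSS-LRTA\* with lookahead two in an undirected corridor $s_1,\dots,s_6$ with unit costs. The start state is $s_3$, the goal state is $s_6$, and the initial h-values are $0,1,2,2,1,0$.

**Table 1** LSS-LRTA\* in a corridor

| Current state | Local search space | h-values after the search | Lift | Agent moves to |
|---|---|---|---|---|
| $s_3$ | $s_2,s_3$ | 0, 1, 2, 2, 1, 0 | none | $s_1$ |
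| $s_1$ | $s_1,s_2$ | 4, 3, 2, 2, 1, 0 | 4 | $s_3$ |
| $s_3$ | $s_3,s_4$ | 4, 3, 3, 2, 1, 0 | 1 | $s_5$ |
| $s_5$ | $s_5$ | 4, 3, 3, 2, 1, 0 | none | $s_6$ |

The trajectory has length $7=2+4+1$, the initial h-value of the start state plus the lifts. The first lift leaves $h(s_1)$ below $gd(s_1)=5$. The last lift raises $h(s_3)$ to exactly $gd(s_3)=3$. We now show that the formula for the length and the exactness of the last lift hold in general.

### 3.3 Analysis of LSS-LRTA\*

Our results hold for every lookahead and every way of breaking ties.

We need one standard property of A\* with consistent h-values, namely that the g-values of expanded states are final. We include its proof. The goal state is never expanded, since its f-value equals its g-value. If the expansion of $s$ lowers $g(t)$, then the new value of $f(t)$ is at least $f(s)$ by Inequality 1. Thus, states are expanded in order of nondecreasing f-values, and the f-value of an expanded state is never lowered again.

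It follows that $OPEN$ consists of the states outside of $L$ with finite g-values, that $P$ is an exit, and that

$$g(succ(s,a))\le g(s)+c(s,a)\qquad\text{for all } s\in L,\ a\in A(s), \tag{3}$$

with equality for the actions on $P$.

**Lemma 1** *The h-values never decrease and are always consistent. Whenever the agent executes action $a$ in state $s$, the current values satisfy $h(s)=c(s,a)+h(succ(s,a))$.*

*Proof* Cost increases preserve Inequality 1, and the agent follows $P$ only while its costs are unchanged. By induction, it thus suffices to consider one search that starts with consistent h-values $h$ and produces $h'$. Let $Q$ be any exit from a state $s$, and let $t$ be its last state.

Adding Inequality 1 along $Q$ gives $h(s)\le c(Q)+h(t)$. Thus, $h\le h'$.

Inequality 1 remains true for $s\notin L$ because its left side is unchanged and its right side has not decreased. It is true for $s\in L$ because an action of finite cost followed by an exit from its successor is an exit from $s$. The goal state is outside of $L$ and keeps h-value zero. Thus, $h'$ is consistent.

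Now let $s$ be on $P$. Adding Inequality 3 along $Q$ gives $g(t)\le g(s)+c(Q)<\infty$. Thus, $t\in OPEN$ and

$$g(s)+c(Q)+h(t)\ \ge\ g(t)+h(t)\ \ge\ g(z)+h(z),$$

with equality if $Q$ is the remainder of $P$. Hence, $g(s)+h'(s)=g(z)+h(z)$ for all $s$ on $P$. Each action on $P$ raises $g$ by its cost and therefore lowers $h'$ by its cost. □

By Lemma 1, the h-value of the agent's current state falls by the action cost with each action execution. Otherwise, it changes only through lifts. Consider any part of a trajectory on which the goal distances, and thus the h-values, are finite. If it begins in state $x$ with h-values $h_0$ and ends in state $y$ with h-values $h_1$, then

$$\text{length}\ =\ h_0(x)-h_1(y)+\text{sum of the lifts}. \tag{4}$$

**Theorem 1** *Fix any point in time, with current state $x$ and current h-values $h$. Let $S'\subseteq S$ contain all states that the agent visits from then on, stopping at the goal state. Let $mincost$ be the smallest current cost of an action in a state of $S'$. For each $s\in S'$, let $\overline{gd}(s)<\infty$ bound all future goal distances of $s$. Then the agent reaches the goal state after at most*

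$$\Big(\sum_{s\in S'}\big(\overline{gd}(s)-h(s)\big)+h(x)\Big)\Big/\,mincost$$

*action executions.*

Theorem 1 is Theorem 3 of [8], which also allows infinite $\overline{gd}(s)$ but then promises neither a finite bound nor arrival. The chosen point in time may lie in the middle of Step 3. The proof shows that the numerator bounds the trajectory length.

*Proof* Consider any later time, with current state $y$ and h-values $h_1$. The lifts in state $s$ so far add up to at most $h_1(s)-h(s)$, since h-values never decrease. By Eq. 4, the length so far is at most

$$h(x)-h_1(y)+\sum_{s\in S'}\big(h_1(s)-h(s)\big)\ \le\ h(x)+\sum_{s\in S'}\big(\overline{gd}(s)-h(s)\big).$$

Here $h_1(y)$ cancels, $\overline{gd}(y)\ge 0$, and $h_1(s)\le\overline{gd}(s)$ for the other states. Every executed action costs at least $mincost>0$, which gives the bound on their number.

The agent cannot remain in a state $y\ne s_{\text{goal}}$. Since $h_1(y)\le gd(y)<\infty$, a search from $y$ expands $y$, and there is a path from $y$ to the goal state. The first state of this path outside of $L$ is in $OPEN$. Thus, the search succeeds and $P$ contains at least one action. □

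Now suppose that the agent is returned to the start state, keeping its h-values, each time it reaches the goal state. We call each trip a *trial*. A trial is *shortest* if its length equals the goal distance of the start state at the beginning of the trial. No trial can be shorter, since costs never decrease.

**Theorem 2** *Let $S'\subseteq S$ contain all states visited in any trial. Suppose that every cost increase is at least $\varepsilon>0$ and that $gd(s)\le B<\infty$ at all times for all $s\in S'$. Let $K=\lceil B/\varepsilon\rceil\sum_{s\in S}|A(s)|$. Then every trial reaches the goal state, and at most $|S'|(K+1)$ trials are not shortest.*

Theorem 2 is Theorem 4 of [8] with the bound written out. Costs may increase during trials, and they may increase infinitely often.

*Proof* Every trial reaches the goal state by Theorem 1. By Eq. 4, a trial without lifts has length $h(s_{\text{start}})\le gd(s_{\text{start}})$, both taken at its beginning, and is thus shortest.

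In any other trial, consider the moment right after the last lift, and let $s$ be the current state. By Eq. 4, the remainder of the trial has length $h(s)\le gd(s)$. It leads from $s$ to the goal state and costs never decrease, so its length is also at least $gd(s)$. Thus, the last lift raised $h(s)$ to exactly $gd(s)$.

An h-value never decreases and is therefore raised to any given number at most once. Hence, the number of trials with lifts is at most the number of pairs $(s,v)$ such that $s\in S'$ and $v$ is a value that $gd(s)$ takes at some time.

Finally, $gd(s)$ changes only if an action on a shortest path from $s$ becomes more expensive. That action cost at most $B$ beforehand. Each action has at most $\lceil B/\varepsilon\rceil$ increases that start from a cost of at most $B$, so there are at most $K$ such increases in total. Thus, $gd(s)$ takes at most $K+1$ values. □

One might also require a shortest trial to remain a shortest path under all costs that occur during the trial. Its actions cost at most $B$ when the trial begins, and it remains a shortest path unless one of them becomes more expensive. This requirement therefore adds at most $K$ to the bound.

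## 4 Comparison of the proofs

Table 2 compares our proof, step by step, with the original analysis and with the shortest published alternative that we know of for the same statements.

**Table 2** Steps of the proofs

| Step | Earlier argument | This article |
|---|---|---|
| The h-values never decrease | Contradiction from a smallest decreased h-value [8, Theorem 1] | Add Inequality 1 along an exit |
| The h-values remain consistent | Check states inside and outside of $L$ [8, Theorem 2] | The same check |
| Executed actions lower the h-value by their cost | Contradiction from a last violating state and two auxiliary paths [8, Lemma 1], or optimality of the g-values and a contradiction [4, Proposition 2] | Add Inequality 3 along an exit |
| Completeness | Potential function [8, Theorem 3] | The same count, written as Eq. 4 |
| Convergence | Fix the goal distances, distinguish two kinds of trials, locate a move from an inexact to an exact state, and combine the periods of fixed goal distances [8, Theorem 4] | Apply Eq. 4 after the last lift |

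The savings are largest in the third and fifth steps. In the third step, the exit that attains the minimum in Eq. 2 is known in advance, so one inequality determines all h-values on $P$.

In the fifth step, the earlier argument passes exactness from a state to its predecessor. A cost increase can destroy exactness, which is why that argument holds the goal distances fixed. In our proof, the remaining trajectory of the agent certifies that the last lift was exact when it happened, and later cost increases cannot invalidate this. We also do not need to show first that learning stops, as the other route to convergence [1,4] does.

## 5 Conclusions

In this article, we reproved the completeness and convergence theorems for LSS-LRTA\* under their original assumptions. Adding two inequalities along the exits of the local search space shows how the h-value of the agent's current state evolves. The sum of its lifts bounds the trajectory length, and its last lift in a trial produces an exact h-value.

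The two theorems use only Lemma 1 and the fact that the agent keeps moving while its goal distance is finite. They therefore apply to any real-time search method with these properties. Methods that execute actions violating the equality in Lemma 1 need a different argument, which we leave to future work.
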